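\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\xb}{\overline{x}}
\newcommand{\lb}{\bar\ell}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{All but a Few Rows: Optimal Guarantees for Regularized\\ Block Kaczmarz without Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

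\begin{document}
\maketitle

\begin{abstract}
The regularized block Kaczmarz method (ReBlocK) solves least-squares problems from uniformly sampled blocks of $k$ rows. For data that have not been preprocessed, its rate has not been quantified, and the known bound on its bias diverges as the regularization $\lambda$ tends to zero. We show that both difficulties are confined to a small fraction of the rows. For every matrix and every right-hand side, $T$ iterations attain the optimal value of ridge regression with parameter $\lambda/T$, with constant one, once a fraction $O(d_\lambda/k)$ of the rows is set aside. Here $d_\lambda$ is the effective dimension, and the rows set aside do not depend on the right-hand side. The resulting rate is independent of the leading singular values, and it is minimax optimal among all algorithms that read the same number of rows. We also obtain a two-sided bound on the weight matrix that defines the limit of ReBlocK, and a risk bound for noisy data that matches that of full ridge regression. Finally, we show that a change of regularization cannot remove the exceptional rows without giving up the advantage over stochastic gradient descent.
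\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$. We wish to minimize
\begin{equation}
L(x)=\frac1m\norm{Ax-b}^2 ,
\end{equation}
and we write $x^*=A^+b$. Our interest is in solvers that hold $k$ randomly chosen rows at a time and never scan the whole matrix. This access model arises in natural gradient methods, where each row is a network gradient evaluated at a random point \cite{GHL,GHL2}.

Block Kaczmarz methods are attractive here because they can be insensitive to the largest singular values of $A$, which limit the step size of minibatch stochastic gradient descent (mSGD). The proofs of this insensitivity require favorable data, a randomized Hadamard transform, or determinantal sampling \cite{DR,DY,DNRY,GHL}. The last two need the entire matrix. Goldshlager, Hu, and Lin \cite{GHL} asked what can be done for inconsistent problems when no such preparation is allowed.

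\subsection{Notation}
The rows of $A$ are $a_i^\top$, and $\avg_i$ means $\frac1m\sum_{i=1}^m$. Let $\Sigma=\avg_i a_ia_i^\top$ have eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2$, and let $\tau_q=\sum_{j>q}\sigma_j^2$. We use two measures of dimension,
\[
d_\lambda=\tr\Sigma(\Sigma+\lambda I)^{-1},\qquad \Gamma_\lambda=\log\det(I+\Sigma/\lambda).
\]
They satisfy $d_\lambda\le\Gamma_\lambda$ and, for every $q\ge0$,
\begin{equation}\label{eq:dims}
d_\lambda\le q+\tau_q/\lambda,\qquad \Gamma_\lambda\le q\log(1+\sigma_1^2/\lambda)+\tau_q/\lambda .
\end{equation}

A \emph{weight vector} is a vector $w\in[0,1]^m$. Its deficit, loss, and covariance are
\[
\dfc(w)=\avg_i(1-w_i),\qquad L_w(x)=\avg_i w_i(a_i^\top x-b_i)^2,\qquad \Sigma_w=\avg_i w_ia_ia_i^\top .
\]
If row $i$ is set aside with probability $1-w_i$, then $\dfc(w)$ is the expected fraction set aside and $L_w$ is the expected loss on the rest.

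For a tuple $S$ of indices, $A_S$, $b_S$, and $I_S$ denote the corresponding rows of $A$, $b$, and the $m\times m$ identity. We write $\preceq$ for the semidefinite order and $\norm{x}_Y^2=x^\top Yx$.

\subsection{Regularized Block Kaczmarz}
Fix $\lambda>0$ and put $\gamma=\lambda k$. The ReBlocK algorithm of \cite{GHL} repeats two steps:
\begin{enumerate}
\item \emph{Sample} a block $S_t$ of $k$ uniformly random indices, independently of the past.
\item \emph{Update}
\begin{equation}\label{eq:it}
x_{t+1}=x_t+A_{S_t}^\top(A_{S_t}A_{S_t}^\top+\gamma I)^{-1}(b_{S_t}-A_{S_t}x_t).
\end{equation}
\end{enumerate}
The indices of a block may be drawn without replacement, as in \cite{GHL}, or independently. All of our upper bounds hold for both schemes. After $T$ iterations the algorithm has read $N=kT$ rows. The tail average is $\xb_T=\frac1{T-T_b}\sum_{t=T_b+1}^Tx_t$, with burn-in time $T_b=0$ unless stated otherwise.

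Define
\[
\Wb=\E I_S^\top(A_SA_S^\top+\gamma I)^{-1}I_S,\qquad \Pb=A^\top\Wb A .
\]
Let $\alpha$ be the smallest positive eigenvalue of $\Pb$, and let $x^\infty$ be the minimal-norm minimizer of $\norm{Ax-b}_{\Wb}$. It is proved in \cite{GHL} that $\xb_T$ converges to $x^\infty$ when $x_0\in\range(A^\top)$, at a rate governed by $\alpha$, and that
\begin{equation}\label{eq:old}
L(x^\infty)\le\Big(1+\frac{\max_i\norm{a_i}^2}{\lambda}\Big)L(x^*).
\end{equation}
Estimating $\alpha$ under uniform sampling is left open there, even for Gaussian rows. Moreover, ReBlocK can beat mSGD only when $\lambda$ is small, and then \eqref{eq:old} says little. Yet small values of $\lambda$ work best in the experiments of \cite{GHL}.

An algorithm that reads few rows can miss an important one, so some loss relative to preprocessed methods is inevitable. We ask how large that loss is.

\begin{question}\label{q}
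For arbitrary $A$ and $b$, how much of the speed and accuracy of preprocessed block Kaczmarz survives under uniform sampling? Could another algorithm retain more?
\end{question}

\subsection{Contributions}
\begin{enumerate}
\item \textbf{ReBlocK is fast and accurate on all but a few rows of every problem.} Theorem~\ref{thm:main} bounds the weighted loss by $\min_z\{L(z)+\lambda\norm{z-x_0}^2/T\}$. The expected deficit is at most $4d_\lambda/k$ for a random iterate and $8\Gamma_\lambda/k$ for the average. Nothing is assumed about $A$ or $b$.

\item \textbf{The guarantee is minimax optimal.} With deficit $\delta$ and blocks of size $O(q/\delta)$, the loss exceeds the optimum by at most $8\tau_q\norm{x^*-x_0}^2/(\delta N)$, however large the top $q$ singular values are. No algorithm that reads $N$ rows improves this by more than a universal constant (Theorem~\ref{thm:lower}).

\item \textbf{We locate the limit of ReBlocK.} Theorem~\ref{thm:limit} bounds $\Wb$ from both sides and shows that $L_\omega(x^\infty)\le L(x^*)$ for explicit weights $\omega$ of deficit at most $\Gamma_\lambda/k$. Under a fourth-moment or incoherence condition, the loss on \emph{all} rows is within a factor $1+O(\Gamma_\lambda/k)$ of optimal, and $\alpha$ is determined up to such a factor.

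\item \textbf{Noise costs no more than in full ridge regression.} Noise of variance $\nu^2$ in $b$ adds at most $4\nu^2d_{\lambda/T}/N$ to the bound (Theorem~\ref{thm:noise}).

\item \textbf{The exceptional rows cannot be regularized away.} For a broad class of block updates, a speedup over mSGD by a factor $s$ forces a loss ratio of order $s$ on a nearby problem (Proposition~\ref{prop:nogo}).
\end{enumerate}

\subsection{Related Works}
The closest work is \cite{GHL}, which builds on the tail-averaging analysis of \cite{EGW}. Its bias-free and fast guarantees concern Gaussian data or determinantal sampling, and the sequel \cite{GHL2} also relies on determinantal sampling. The block results of \cite{DY,DNRY,DD} that exploit spectral decay use a Hadamard transform. The update \eqref{eq:it} is a proximal step, and the telescoping inequality \eqref{eq:tele} is standard for such steps; see \cite{WWS}.

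Cohen et al.\ \cite{CLMMPS} discovered that a uniform sample spectrally approximates a matrix in which a small fraction of the rows has been downweighted. We take this point of view from them. They use it to estimate leverage scores for a further round of sampling, and they do not bound the residual of a solver that uses only uniform samples.

Leave-one-out arguments give distribution-free regression bounds in \cite{FW,MVZ}, for nonlinear predictors and under conditions on the responses. They are applied to ridge regression with bounded rows in \cite{MR}. The sketched online Newton method \cite{LACL} has regret governed by the spectral tail, but it carries a sketch between steps and requires bounded predictions. Our results concern the unmodified iteration \eqref{eq:it} and an arbitrary $b$.

Lemma~\ref{lem:pot} combines the log-determinant potential of online regression \cite{AW} with a Jensen step for random rank-one updates of an inverse. Such steps appear in \cite{Sin,CKPPR,CETW}. The covariance recursion behind Theorem~\ref{thm:noise} follows the method of \cite{Jain}. To our knowledge, the two inequalities \eqref{eq:loo} and \eqref{eq:dec} below are new.

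\section{Overview of the Analysis}

For a tuple $S$, let $H_S=A_S^\top A_S+\gamma I$ and
\[
f_S(y;x)=\norm{A_Sy-b_S}^2+\gamma\norm{y-x}^2 .
\]
The minimizer $y_S(x)$ of $f_S(\cdot\,;x)$ is the ReBlocK update of $x$. The minimum value is
\[
F_S(x)=\gamma(b_S-A_Sx)^\top(A_SA_S^\top+\gamma I)^{-1}(b_S-A_Sx),
\]
so $\E F_S(x)=\gamma\norm{Ax-b}_{\Wb}^2$. Since $f_S$ is quadratic,
\begin{equation}\label{eq:three}
f_S(z;x)=F_S(x)+\norm{z-y_S(x)}_{H_S}^2\qquad\text{for all }z.
\end{equation}
Using $H_S\succeq\gamma I$ and summing over the iterations gives
\begin{equation}\label{eq:tele}
\frac1{kT}\sum_{t=0}^{T-1}\E F_{S_t}(x_t)\le \mathcal E_T:=\min_z\Big\{L(z)+\frac\lambda T\norm{z-x_0}^2\Big\}.
\end{equation}

The left side of \eqref{eq:tele} involves only the rows that were just fitted. The task is to transfer it to all rows. The usual route shows that $H_S/k$ approximates $\Sigma+\lambda I$, but this is false for general $A$. We use two exact inequalities instead.

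The first concerns a single update. We construct numbers $s_S(i)\ge1$, independent of $b$ and $x$, such that
\begin{equation}\label{eq:loo}
\E\avg_i\frac{(a_i^\top y_S(x)-b_i)^2}{s_S(i)}\le\frac1k\,\E F_S(x).
\end{equation}
The number $s_S(i)$ is close to one for most pairs $(S,i)$.

The second concerns means. Let $G_j=\E H_S^{-1}$, where $S$ consists of $j$ \emph{independent} uniform indices and $\gamma=\lambda k$ is held fixed. Define
\begin{equation}\label{eq:omega}
\lb_j(i)=a_i^\top G_ja_i,\qquad \omega_i=\frac1k\sum_{j=0}^{k-1}\frac1{1+\lb_j(i)} .
\end{equation}
Then \emph{every} random vector $y$, however it depends on the block, satisfies
\begin{equation}\label{eq:dec}
\E f_S(y;x)\ge kL_\omega(\E y)+\gamma\norm{\E y-x}^2 .
\end{equation}
Thus the mean of an estimator cannot overfit, except on rows with small $\omega_i$. A potential argument shows that there are few such rows.

\section{ReBlocK on Arbitrary Data}

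\begin{theorem}\label{thm:main}
Let $A,b,x_0,k,T$, and $\lambda>0$ be arbitrary, and let $\mathcal E_T$ be as in \eqref{eq:tele}.
\begin{enumerate}
\item[(a)] Let $\hat x_T$ be chosen uniformly from $x_1,\dots,x_T$. There is a random weight vector $w$ with
\[
\E\dfc(w)\le 4d_\lambda/k,\qquad \E L_w(\hat x_T)\le\mathcal E_T .
\]
\item[(b)] There is a random weight vector $w$ with
\[
\E\dfc(w)\le 8\Gamma_\lambda/k,\qquad \E L_w(\xb_T)\le\mathcal E_T .
\]
\item[(c)] There is a deterministic weight vector $\bar w$ with
\[
\dfc(\bar w)\le 8\Gamma_\lambda/k,\qquad \avg_i\bar w_i\big(\E|a_i^\top\xb_T-b_i|\big)^2\le\mathcal E_T .
\]
\end{enumerate}
The weights depend only on $A$, $k$, $\lambda$, and the random choices of the algorithm. They do not depend on $b$ or $x_0$.
\end{theorem}

The weights appear only in the analysis, and the algorithm never computes them. Because they are independent of $b$, they cannot be chosen to discard the largest residuals of a particular problem. One can also eliminate them by capping the loss. Since $\min\{r^2,B^2\}\le wr^2+(1-w)B^2$ for $w\in[0,1]$, part (a) gives
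\[
\E\avg_i\min\{(a_i^\top\hat x_T-b_i)^2,B^2\}\le\mathcal E_T+4B^2d_\lambda/k\qquad\text{for every }B>0.
\]

Substituting \eqref{eq:dims} into the theorem shows that the leading singular values play no role.

\begin{corollary}\label{cor:spec}
Let $0<\delta<1$, $\tau>0$, and $\tau_q\le\tau$. If $k\ge8q/\delta$ and $\lambda=8\tau/(\delta k)$, then the weights of Theorem~\ref{thm:main}(a) satisfy $\E\dfc(w)\le\delta$ and
\begin{equation}\label{eq:rate}
\E L_w(\hat x_T)\le L(x^*)+\frac{8\tau\norm{x^*-x_0}^2}{\delta N}.
\end{equation}
The same holds for $\xb_T$, with $16$ in place of $8$, if $\lambda=16\tau/(\delta k)$ and $k\ge(16q/\delta)\log(1+\sigma_1^2/\lambda)$.
\end{corollary}

The corresponding bounds for mSGD grow with $\sigma_1^2$, because its step size cannot exceed $2/\sigma_1^2$. For $k=8q/\delta$ and $\tau=\tau_q$, the corollary takes $\lambda=\tau_q/q$. This is the scale that governs the rate of determinantal sampling with blocks of size $2q$ \cite{GHL}. So preprocessing is replaced by a factor $O(1/\delta)$ in the block size and a fraction $\delta$ of the rows.

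A burn-in period makes the dependence on the initial error decay exponentially.

\begin{corollary}\label{cor:burn}
If $x_0\in\range(A^\top)$ and $0\le T_b<T$, there is a random weight vector with $\E\dfc(w)\le8\Gamma_\lambda/k$ and
\[
\E L_w(\xb_T)\le\Big(1+\frac1{\alpha(T-T_b)}\Big)L(x^*)+\frac{\lambda(1-\alpha)^{T_b}}{T-T_b}\norm{x_0-x^*}^2 .
\]
\end{corollary}

The proofs for this section and the next two are in Appendix~\ref{app:upper}.

\section{The Weighted Solution}

We now describe $\Wb$ and $x^\infty$. The matrix $(AA^\top+\lambda mI)^{-1}$ is an ideal weight matrix, since its weighted least-squares solution is exactly $x^*$. Uniform sampling differs from this ideal by at most a reweighting of small deficit.

\begin{theorem}\label{thm:limit}
Let $A$, $k$, and $\lambda>0$ be arbitrary. The weights \eqref{eq:omega} satisfy $\dfc(\omega)\le\Gamma_\lambda/k$. With $D=\diag(\omega)$,
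\begin{gather}
(AA^\top+\lambda mD^{-1})^{-1}\preceq\Wb\preceq(AA^\top+\lambda mI)^{-1},\label{eq:sand}\\
\Sigma_\omega(\Sigma_\omega+\lambda I)^{-1}\preceq\Pb\preceq\Sigma(\Sigma+\lambda I)^{-1}.\label{eq:Psand}
\end{gather}
For every right-hand side $b$,
\begin{equation}\label{eq:limloss}
L_\omega(x^\infty)\le L(x^*).
\end{equation}
\end{theorem}

Compared with \eqref{eq:old}, the factor $1/\lambda$ is gone, and each large singular value costs only a logarithm in the deficit. The proof gives the sharper bound
\[
\dfc(\omega)\le\frac1k\,\E\log\det(I+A_SA_S^\top/\gamma),
\]
with independent indices in $S$. This determinant comes for free from the Cholesky factorization used in \eqref{eq:it}. One can therefore estimate the bound during a run and use it to choose $\lambda$.

If the exceptional rows carry little of the column space, the conclusions extend to all rows.

\begin{corollary}\label{cor:all}
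Suppose $A\ne0$. Let $\theta<1$ be the smallest number with $\Sigma_\omega\succeq(1-\theta)\Sigma$, and let $\sigma^2$ be the smallest positive eigenvalue of $\Sigma$. Then, for every $b$,
\[
L(x^\infty)\le\frac{L(x^*)}{1-\theta},\qquad
\frac{(1-\theta)\sigma^2}{(1-\theta)\sigma^2+\lambda}\le\alpha\le\frac{\sigma^2}{\sigma^2+\lambda}.
\]
Moreover, $\theta\le(K+\frac12)\Gamma_\lambda/k$ whenever
\begin{equation}\label{eq:K}
\avg_i\big[a_i^\top(\Sigma+sI)^{-1}a_i\big]\,a_ia_i^\top\preceq K\,d_s\,\Sigma\qquad\text{for all }s\ge\lambda .
\end{equation}
\end{corollary}

Condition \eqref{eq:K} holds if $a_i^\top(\Sigma+sI)^{-1}a_i\le Kd_s$ for all $i$ and all $s\ge\lambda$. By the Cauchy--Schwarz inequality, it also holds if $\avg_i(a_i^\top x)^4\le K(x^\top\Sigma x)^2$ for all $x$. In particular, it holds with $K$ near $3$ for a sufficiently tall Gaussian matrix, with high probability.

For example, suppose $\sigma_j^2\le j^{-\beta}\sigma_1^2$ with $\beta>1$, and take $\lambda=q^{-\beta}\sigma_1^2$. Then $\Gamma_\lambda\le c_\beta q$, where $c_\beta=\int_0^\infty\log(1+u^{-\beta})\,du$. Blocks of size $k\ge(K+\frac12)c_\beta q/\epsilon$, with $\epsilon\le\frac12$, give
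\[
L(x^\infty)\le L(x^*)/(1-\epsilon),\qquad \alpha\ge\tfrac13\min\{1,\,q^\beta\sigma^2/\sigma_1^2\}.
\]
This superlinear gain was proved in \cite{GHL} for the unregularized method with jointly Gaussian rows and responses.

\section{Noisy Linear Least-squares}

Suppose that each reading of row $i$ returns $b_i+\eta$ in place of $b_i$. The perturbation $\eta$ is drawn afresh from a distribution that may depend on $i$, with mean zero and variance at most $\nu^2$. The quantities $L$, $L_w$, and $\mathcal E_T$ still refer to the noise-free vector $b$.

\begin{theorem}\label{thm:noise}
For arbitrary $A$ and $b$, there is a random weight vector $w$, independent of $b$ and of the noise values given the sampled indices, with $\E\dfc(w)\le9\Gamma_\lambda/k$ and
\[
\E L_w(\xb_T)\le\mathcal E_T+\frac{4\nu^2d_{\lambda/T}}{N}.
\]
\end{theorem}

When $b=Ax^*$, the left side is the prediction error $\E\norm{\xb_T-x^*}^2_{\Sigma_w}$, and the bound tends to zero as $T\to\infty$. For comparison, take $x_0=0$ and consider ridge regression with parameter $\lambda/T$ on all $N$ rows at once. Theorem~1 of \cite{MR} bounds its prediction error by
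\[
c^2\,\mathcal E_T+c\,\nu^2d_{\lambda/T}/N,\qquad c=1+\max_i\norm{a_i}^2/(\lambda k).
\]
Outside the exceptional rows, ReBlocK matches this bound up to a constant. It does so without the factor $c$, while storing only $k$ rows.

\section{The Price of Skipping Preprocessing}

Our first lower bound applies to all algorithms, including those that choose rows adaptively and have unlimited memory.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le1/9$, $\tau>0$, and $N\ge1/\delta$. Let $m$ be any multiple of $4N$ and let $n=\lceil32\delta N\rceil$. Consider any randomized algorithm that reads at most $N$ rows of $(A,b)$ and outputs $\hat x$. There is a consistent $m\times n$ system with $\tr\Sigma=\tau$ and $\norm{x^*}=1$ on which every random weight vector with $\E\dfc(w)\le\delta$ satisfies
\[
\E L_w(\hat x)\ge\frac{\tau}{137\,\delta N}.
\]
\end{theorem}

These systems have $\tau_q\le\tau$ for every $q$. Hence \eqref{eq:rate} is the minimax rate over problems of arbitrary dimension with $\tau_q\le\tau$ and $\norm{x^*-x_0}\le1$. This answers Question~\ref{q} for that class. When $\delta\le1/33$, one preprocessing pass would identify $n\le N$ rows that determine the solution of the hard systems exactly.

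One might still hope that a better update would remove the exceptional rows as $T\to\infty$. Following \cite{GHL}, consider
\[
x_{t+1}=x_t+A_{S_t}^\top M\,(b_{S_t}-A_{S_t}x_t),
\]
with $\Wb$, $\Pb$, $\alpha$, and $x^\infty$ defined using $M$ in place of $(A_SA_S^\top+\gamma I)^{-1}$. Call the mass matrix $M\succeq0$ \emph{admissible} if it is a function of $A_SA_S^\top$, commutes with it, and satisfies $A_SA_S^\top M\preceq2I$. This covers plain block Kaczmarz, truncated singular value decompositions, and ReBlocK with any $\lambda$ computed from the spectrum of the block.

For the remainder of this section, rows are drawn independently from a finitely supported distribution, and $\avg_i$ denotes expectation under that distribution.

\begin{proposition}\label{prop:nogo}
Let $M$ be admissible. Let $\mu$ be a distribution of rows for which $\Pb\succ0$. Suppose $\mu$ is invariant under $I-2vv^\top$, where $v$ is a unit eigenvector of $\Sigma$ for $\sigma_n^2$. Let $\alpha$ be the rate on $\mu$, and put
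\[
s=\frac{\alpha}{k\sigma_n^2/\tr\Sigma}.
\]
One can mix into $\mu$ a fraction $\alpha/(8k)$ of rows of squared norm $\tr\Sigma$, and choose $b$, so that the new problem has $L(x^\infty)\ge\frac{s}{18}L(x^*)$.
\end{proposition}

The denominator of $s$ is the benchmark rate for mSGD in \cite{GHL}. So any speedup by an admissible update is paid for by a proportional bias on a slightly perturbed problem.

Finally, the logarithm in $\Gamma_\lambda$ is a real cost of averaging. It cannot be replaced by $d_\lambda$ in Theorem~\ref{thm:limit}.

\begin{example}\label{ex}
Let $C\ge1$, $0<p\le\frac12$, and $k\ge\log(10C)/p$. Take $n=1$ and $\lambda=1$. Let $(a,b)=(h,0)$ with probability $p$ and $(a,b)=(1,1)$ otherwise, where $ph^2=8C(1-p)^{-2k}$. Then $d_\lambda<1$ and $\Gamma_\lambda\le4pk$. However, every weight vector with $\dfc(w)\le p/2$ has $L_w(x^\infty)\ge C\,L(x^*)$.
\end{example}

These three statements are proved in Appendix~\ref{app:lower}.

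\section{Conclusions}
Uniformly sampled ReBlocK retains the spectral advantages of preprocessed block Kaczmarz methods on all but a small fraction of the rows of any least-squares problem. The tradeoff between that fraction and the rate is minimax optimal. Our bounds hold in expectation, and they are informative only when $k$ exceeds the effective dimension at the chosen $\lambda$. High-probability bounds, and an analogous theory for rows produced by a Markov chain, remain open.

\appendix

\section{Helpful Lemmas}

Throughout, $\ell_S(i)=a_i^\top H_S^{-1}a_i$. Part (i) of the first lemma is Hoeffding's comparison of the two sampling schemes \cite{Hoef}.

\begin{lemma}\label{lem:samp}
(i) A block $S$ drawn without replacement can be coupled to a block $S'$ of independent indices so that, given $S$, the block $S'$ uses only indices of $S$, each once on average. Hence $\E\phi(H_S)\le\E\phi(H_{S'})$ for convex $\phi$.

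(ii) Under either scheme, $\E\det(H_S/\gamma)\le e^{\Gamma_\lambda}$.
\end{lemma}

\begin{proof}
(i) Draw an auxiliary tuple of $k$ independent uniform indices. Relabel its distinct values by distinct, uniformly chosen elements of $S$, and call the result $S'$. The pattern of repetitions has the correct law, and given this pattern the distinct values are uniform. So $S'$ consists of independent uniform indices. By symmetry each element of $S$ has conditional mean multiplicity one. Thus $\E[H_{S'}\mid S]=H_S$, and Jensen's inequality applies.

(ii) The determinant equals $\det(I+A_SA_S^\top/\gamma)$, which is the sum of all principal minors of $A_SA_S^\top/\gamma$. Minors with a repeated row vanish. A given set of $j$ distinct rows contributes at most $(k/m)^j$ times in expectation. So the expected sum is at most $\det(I+kAA^\top/(m\gamma))=e^{\Gamma_\lambda}$.
\end{proof}

\begin{lemma}[Potential]\label{lem:pot}
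Let $B_j=\avg_i a_ia_i^\top/(1+\lb_j(i))$ and $\delta_j=\avg_i\lb_j(i)/(1+\lb_j(i))$. Then $G_{j+1}^{-1}\succeq G_j^{-1}+B_j$, the sequence $\delta_j$ is nonincreasing, and
\[
k\dfc(\omega)=\sum_{j=0}^{k-1}\delta_j\le\E\log\det(H_S/\gamma)\le\Gamma_\lambda ,
\]
where $S$ consists of $k$ independent indices.
\end{lemma}

\begin{proof}
Let $g=H_{S}^{-1}$ for a tuple $S$ of $j$ independent indices. For any vector $v$, the Sherman--Morrison formula and the Cauchy--Schwarz inequality give
\[
v^\top(G_j-G_{j+1})v=\avg_i\E\frac{(v^\top ga_i)^2}{1+a_i^\top ga_i}\ge\avg_i\frac{(v^\top G_ja_i)^2}{1+\lb_j(i)} .
\]
In particular $G_j$, and hence $\delta_j$, is nonincreasing. With $X=G_j^{1/2}B_jG_j^{1/2}$, the inequality reads
\[
0\prec G_j^{-1/2}G_{j+1}G_j^{-1/2}\preceq I-X .
\]
Since $(I-X)^{-1}\succeq I+X$, the first claim follows. Since $\log\det(I-X)\le-\tr X=-\delta_j$ and $G_0=I/\gamma$, summing over $j$ gives $\sum_{j<k}\delta_j\le-\log\det(\gamma G_k)$. Two applications of the concavity of $\log\det$ give
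\[
-\log\det(\gamma G_k)\le\E\log\det(H_S/\gamma)\le\Gamma_\lambda .\qedhere
\]
\end{proof}

\begin{lemma}[Decoupling]\label{lem:dec}
Inequality \eqref{eq:dec} holds under either scheme, for every $x$ and every square-integrable random vector $y$.
\end{lemma}

\begin{proof}
First let the indices be independent. For a tuple $S$ of length $j$, let $V_j(v)$ be the minimum of $\E f_S(y;x)$ over random vectors $y$ with $\E y=v$. The minimum of $\E\norm{u}_{H_S}^2$ subject to $\E u=c$ is $c^\top G_j^{-1}c$, attained at $u=H_S^{-1}G_j^{-1}c$. By \eqref{eq:three},
\[
V_j(v)=\E F_S(x)+\norm{v-\E y_S(x)}^2_{G_j^{-1}} .
\]

Now take a tuple $S$ of length $j+1$ and a vector $y$ with mean $v$. Let $v+\Delta_i$ be the conditional mean of $y$ given that the last index is $i$, so that $\avg_i\Delta_i=0$. Condition on the last index. Apply the definition of $V_j$ to the first $j$ rows, and Jensen's inequality to the last row:
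\begin{align*}
\E f_S(y;x)&\ge\avg_i\Big[V_j(v+\Delta_i)+(a_i^\top(v+\Delta_i)-b_i)^2\Big]\\
&=V_j(v)+\avg_i\Big[\norm{\Delta_i}^2_{G_j^{-1}}+(a_i^\top v-b_i+a_i^\top\Delta_i)^2\Big]\\
&\ge V_j(v)+\avg_i\frac{(a_i^\top v-b_i)^2}{1+\lb_j(i)} .
\end{align*}
The term linear in $\Delta_i$ vanishes in the second line because $\avg_i\Delta_i=0$. The third line minimizes over each $\Delta_i$ separately. Since $V_0(v)=\gamma\norm{v-x}^2$, induction gives $V_k(v)\ge\gamma\norm{v-x}^2+kL_\omega(v)$.

For sampling without replacement, construct $S'$ as in Lemma~\ref{lem:samp}(i), using randomness independent of $(S,y)$. Then $\E f_S(y;x)=\E f_{S'}(y;x)$, and the independent case applies.
\end{proof}

We next define the numbers $s_S(i)$. For a tuple $U$ of length $k+1$, let
\[
Q_U=\gamma(A_UA_U^\top+\gamma I)^{-1}
\]
have eigenvalues $1\ge q_1\ge\dots\ge q_{k+1}>0$, and put $u_U=(q_2+\dots+q_{k+1})/k$. Set
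\begin{equation}\label{eq:s}
s_S(i)=\frac{(1+\ell_S(i))^2}{u_{(S,i)}}\ge1 .
\end{equation}
When sampling is without replacement and $i\in S$, set $s_S(i)=1$ instead.

\begin{lemma}[Leave-one-out]\label{lem:loo}
Inequality \eqref{eq:loo} holds under either scheme, for every $x$ and $b$.
\end{lemma}

\begin{proof}
Fix $U=(i_1,\dots,i_{k+1})$, and let $U_j$ be $U$ with its $j$th entry deleted. Write
\[
Q=Q_U,\qquad u=u_U,\qquad \rho=b_U-A_Ux,\qquad R=Q\rho,\qquad F=F_U(x)=\rho^\top Q\rho .
\]
Let $\varepsilon_j=b_{i_j}-a_{i_j}^\top y_{U_j}(x)$ be the residual of the deleted row. The Schur complement of $A_{U_j}A_{U_j}^\top+\gamma I$ in $A_UA_U^\top+\gamma I$ equals $\gamma(1+\ell_{U_j}(i_j))$. The block inverse formula therefore gives
\begin{equation}\label{eq:schur}
Q_{jj}=\frac1{1+\ell_{U_j}(i_j)},\qquad R_j=Q_{jj}\varepsilon_j,\qquad F_{U_j}(x)=F-\frac{R_j^2}{Q_{jj}} .
\end{equation}
Since $Q^2\preceq Q$, the first two identities imply
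\begin{equation}\label{eq:left}
\sum_j\frac{\varepsilon_j^2}{s_{U_j}(i_j)}=u\norm R^2\le uF .
\end{equation}

Let $\Lambda$ be the diagonal part of $Q$ and let $Y=Q^{1/2}\Lambda^{-1}Q^{1/2}$. Then $\tr Y=k+1$, and $Y\succeq Q$ because $\Lambda\preceq I$. So the $k$ smallest eigenvalues of $Y$ sum to at least $ku$, and its largest eigenvalue is at most $k+1-ku$. The third identity in \eqref{eq:schur} now gives
\begin{equation}\label{eq:right}
\sum_jF_{U_j}(x)=(k+1)F-\norm{Q^{1/2}\rho}_Y^2\ge kuF .
\end{equation}
Combining \eqref{eq:left} and \eqref{eq:right},
\[
\sum_j\frac{\varepsilon_j^2}{s_{U_j}(i_j)}\le\frac1k\sum_jF_{U_j}(x).
\]

Let $i$ be a uniform index independent of $S$. Under independent sampling, $U=(S,i)$ is exchangeable, and taking expectations proves \eqref{eq:loo}. Without replacement, the event $i\in S$ is independent of $S$. Conditionally on $i\notin S$, the tuple $U$ is exchangeable and the same argument applies. Conditionally on $i\in S$, the left side of \eqref{eq:loo} equals $\frac1k\E\norm{A_Sy_S(x)-b_S}^2\le\frac1k\E F_S(x)$.
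\end{proof}

\begin{lemma}\label{lem:size}
Under either scheme,
\[
\E\avg_i\Big(1-\frac1{s_S(i)}\Big)\le\frac{4d_\lambda}k,\qquad
\avg_i\Big(1-\frac1{\E s_S(i)}\Big)\le\frac{8\Gamma_\lambda}k .
\]
\end{lemma}

\begin{proof}
For the first bound, let $d_U=\tr(I-Q_U)=\tr A_U^\top A_UH_U^{-1}$. In the notation of the previous proof,
\[
1-1/s_{U_j}(i_j)=1-uQ_{jj}^2\le(1-u)+2(1-Q_{jj}).
\]
Here $1-u\le d_U/k$ and $\sum_j(1-Q_{jj})=d_U$. The map $X\mapsto\tr X(X+\gamma I)^{-1}$ is concave and $\E A_U^\top A_U=(k+1)\Sigma$, so $\E d_U\le\frac{k+1}kd_\lambda$. By exchangeability, the expectation is at most
\[
\Big(\frac1k+\frac2{k+1}\Big)\frac{k+1}k\,d_\lambda\le\frac{4d_\lambda}k .
\]
Pairs with $i\in S$ contribute zero when sampling is without replacement.

For the second bound, the arithmetic-geometric mean inequality and $q_1\le1$ give $u_U\ge(\det Q_U)^{1/k}$. For $U=(S,i)$ we have $1/\det Q_U=(1+\ell_S(i))\det(H_S/\gamma)$. Hence
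\begin{equation}\label{eq:sdet}
s_S(i)\le(1+\ell_S(i))^{2+1/k}\det(H_S/\gamma)^{1/k}.
\end{equation}
Let $j=\lceil k/3\rceil-1$. We claim that
\begin{equation}\label{eq:Es}
\E s_S(i)\le(1+\lb_j(i))^{2+1/k}e^{\Gamma_\lambda/k}.
\end{equation}

If $k\le3$, then $j=0$ and $\ell_S(i)\le\lb_0(i)$ always. The claim follows from \eqref{eq:sdet}, Jensen's inequality, and Lemma~\ref{lem:samp}(ii).

Suppose $k\ge4$. A block of independent indices contains three disjoint, independent subtuples of length $j$. Deleting rows can only increase $\ell_S(i)$, so
\[
\E(1+\ell_S(i))^3\le(1+\lb_j(i))^3 .
\]
The map $H\mapsto(1+a_i^\top H^{-1}a_i)^3$ is convex, so Lemma~\ref{lem:samp}(i) extends this bound to sampling without replacement. Since $(2+1/k)/3+1/k\le1$, H\"older's inequality and Lemma~\ref{lem:samp}(ii) turn \eqref{eq:sdet} into \eqref{eq:Es}.

By \eqref{eq:Es} and Bernoulli's inequality,
\[
1-\frac1{\E s_S(i)}\le\Big(2+\frac1k\Big)\frac{\lb_j(i)}{1+\lb_j(i)}+\frac{\Gamma_\lambda}k .
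\]
Lemma~\ref{lem:pot} gives $\delta_j\le\Gamma_\lambda/(j+1)$. Averaging over $i$ and using $2k+1\le7\lceil k/3\rceil$ completes the proof.
\end{proof}

\section{Proofs of the Convergence Theorems}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\varepsilon_{t,i}=a_i^\top x_{t+1}-b_i$ and $s_{t,i}=s_{S_t}(i)$. Since $x_t$ is independent of $S_t$, Lemma~\ref{lem:loo} applies conditionally on $x_t$. Together with \eqref{eq:tele}, it gives
\begin{equation}\label{eq:master}
\E\frac1T\sum_{t=0}^{T-1}\avg_i\frac{\varepsilon_{t,i}^2}{s_{t,i}}\le\mathcal E_T .
\end{equation}

For (a), if $\hat x_T=x_{t+1}$, take $w_i=1/s_{t,i}$. The loss bound is \eqref{eq:master}, and the deficit bound is the first part of Lemma~\ref{lem:size}.

For (b), take $w_i=(\frac1T\sum_ts_{t,i})^{-1}$. The Cauchy--Schwarz inequality gives
\[
w_i(a_i^\top\xb_T-b_i)^2=w_i\Big(\frac1T\sum_t\varepsilon_{t,i}\Big)^2\le\frac1T\sum_t\frac{\varepsilon_{t,i}^2}{s_{t,i}} ,
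\]
so the loss bound follows from \eqref{eq:master}. Put $\bar w_i=1/\E s_S(i)$. Then $\E[1/w_i]=1/\bar w_i$, so $\E w_i\ge\bar w_i$ by Jensen's inequality. The second part of Lemma~\ref{lem:size} bounds the deficit.

For (c), use the same $\bar w$. The Cauchy--Schwarz inequality gives
\[
\big(\E|a_i^\top\xb_T-b_i|\big)^2\le\E\big[w_i(a_i^\top\xb_T-b_i)^2\big]/\bar w_i .
\]
Multiply by $\bar w_i$, average over $i$, and apply (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The deficit bound is in Lemma~\ref{lem:pot}. For any weight vector $w$ with positive entries,
\[
\min_v\{kL_w(v)+\gamma\norm v^2\}=\gamma\,b^\top\big(AA^\top+\lambda m\diag(w)^{-1}\big)^{-1}b .
\]
Recall that $\E F_S(0)=\gamma b^\top\Wb b$. Lemma~\ref{lem:dec} with $x=0$ and $y=y_S(0)$ shows that this is at least the displayed minimum for $w=\omega$. Since $F_S(0)\le f_S(v;0)$ for each fixed $v$, it is at most the displayed minimum for $w=(1,\dots,1)$. As $b$ is arbitrary, \eqref{eq:sand} follows. Multiplying by $A^\top$ on the left and $A$ on the right gives \eqref{eq:Psand}.

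The normal equations $A^\top\Wb(b-Ax^\infty)=0$ say that $\E y_S(x^\infty)=x^\infty$. Apply Lemma~\ref{lem:dec} with $x=x^\infty$ and $y=y_S(x^\infty)$, and recall that $x^\infty$ minimizes $\E F_S$:
\[
kL_\omega(x^\infty)\le\E F_S(x^\infty)\le\E F_S(x^*)\le\E f_S(x^*;x^*)=kL(x^*).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:burn}]
Let $P_S=I-\gamma H_S^{-1}$, so that $\E P_S=\Pb$. Let $e_t=x_t-x^*$, which lies in $\range(A^\top)$. This space equals $\range(\Pb)$ because $\Wb\succ0$.

Apply \eqref{eq:three} with $z=x^*$ and $S=S_t$, and use $F_S(x_t)\ge\gamma\norm{e_{t+1}-e_t}^2$:
\[
\norm{A_Sx^*-b_S}^2+\gamma\norm{e_t}^2\ge\gamma\norm{e_{t+1}-e_t}^2+\norm{A_Se_{t+1}}^2+\gamma\norm{e_{t+1}}^2 .
\]
The first two terms on the right sum to at least
\[
\min_v\{\gamma\norm{v-e_t}^2+\norm{A_Sv}^2\}=\gamma e_t^\top P_Se_t .
\]
Therefore $\E\norm{e_{t+1}}^2\le(1-\alpha)\E\norm{e_t}^2+L(x^*)/\lambda$, and so
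\[
\E\norm{e_{T_b}}^2\le(1-\alpha)^{T_b}\norm{e_0}^2+L(x^*)/(\lambda\alpha).
\]
Now apply Theorem~\ref{thm:main}(b) conditionally on $x_{T_b}$, taking $z=x^*$ in \eqref{eq:tele}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The bounds on $\alpha$ follow from \eqref{eq:Psand} and the operator monotonicity of $X\mapsto X(X+\lambda I)^{-1}$.

\emph{The loss.} By \eqref{eq:sand}, we can write $\Wb^{-1}=AA^\top+\lambda mZ^{-1}$ with $D\preceq Z\preceq I$. The vector $g=\Wb(b-Ax^\infty)$ satisfies $A^\top g=0$. Hence $b-Ax^\infty=\Wb^{-1}g=\lambda mZ^{-1}g$, and so $A^\top Z(b-Ax^\infty)=0$.

Put $r=b-Ax^*$ and $e=A(x^\infty-x^*)$. Then $r\perp e$ and $e^\top Ze=r^\top Ze$. Assume $e\ne0$, and let $\zeta=e^\top Ze/\norm e^2$, which is at least $1-\theta$. Using $Z^2\preceq Z$,
\[
\zeta\norm e^2=r^\top(Ze-\zeta e)\le\norm r\,\norm{Ze-\zeta e}\le\norm r\,\norm e\sqrt{\zeta-\zeta^2}.
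\]
Thus $mL(x^\infty)=\norm r^2+\norm e^2\le\norm r^2/\zeta\le mL(x^*)/(1-\theta)$.

\emph{The bound on $\theta$.} Taking the trace of \eqref{eq:K} against $(\Sigma+sI)^{-1}$ and using Jensen's inequality shows that $K\ge1$. Define
\[
\phi(t)=\tr\Sigma(\gamma I+t\Sigma)^{-1},\qquad t_0=0,\qquad h_j=\frac1{1+K\phi(t_j)},\qquad t_{j+1}=t_j+h_j .
\]
Note that $t_j\le k$ for $j\le k$. We show by induction that $G_j^{-1}\succeq\gamma I+t_j\Sigma$. This holds for $j=0$.

Suppose it holds for some $j<k$. Condition \eqref{eq:K} with $s=\gamma/t_j\ge\lambda$, or with $s\to\infty$ if $j=0$, gives $\avg_i\lb_j(i)a_ia_i^\top\preceq K\phi(t_j)\Sigma$. By the Cauchy--Schwarz inequality, for every $v$,
\[
(v^\top\Sigma v)^2\le v^\top B_jv\cdot\avg_i(1+\lb_j(i))(a_i^\top v)^2\le v^\top B_jv\cdot v^\top\Sigma v/h_j .
\]
So $B_j\succeq h_j\Sigma$, and Lemma~\ref{lem:pot} completes the induction. It follows that $\Sigma_\omega=\frac1k\sum_{j<k}B_j\succeq(t_k/k)\Sigma$.

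It remains to bound
\[
k-t_k=K\sum_{j<k}h_j\phi(t_j)=K\sum_{j<k}\sum_l\xi_{jl},\qquad \xi_{jl}=\frac{h_j\sigma_l^2}{\gamma+t_j\sigma_l^2}\le\frac1K .
\]
Use $\xi\le(1+\xi/2)\log(1+\xi)$ for $\xi\ge0$. The logarithms telescope in $j$, so
\[
k-t_k\le(K+\tfrac12)\log\det(I+t_k\Sigma/\gamma)\le(K+\tfrac12)\Gamma_\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Write $x_t=x_t'+v_t$, where $x_t'$ is the noise-free iterate for the same blocks. Then $v_0=0$ and
\[
v_{t+1}=(I-P_{S_t})v_t+H_{S_t}^{-1}A_{S_t}^\top\eta_t ,
\]
where $\eta_t$ is the noise vector and $P_S=I-\gamma H_S^{-1}$. Given $S_t=S$, the last term has mean zero and covariance at most
\[
\nu^2H_S^{-1}A_S^\top A_SH_S^{-1}=\frac{\nu^2}\gamma P_S(I-P_S).
\]
Let $C_t=\E v_tv_t^\top$. If $C_t\preceq\nu^2I/\gamma$, then
\[
C_{t+1}\preceq\frac{\nu^2}\gamma\E\big[(I-P_S)^2+P_S(I-P_S)\big]=\frac{\nu^2}\gamma(I-\Pb).
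\]
By induction, this last bound holds for every $t$.

Let $Y=\lambda\Pb(I-\Pb)^{-1}$. By \eqref{eq:Psand}, $Y\succeq\Sigma_\omega$. For $t'\ge t$, the conditional mean of $v_{t'}$ given the history up to time $t$ is $(I-\Pb)^{t'-t}v_t$. Since $Y(I-\Pb)^{t'-t}\succeq0$,
\[
\E v_t^\top Yv_{t'}=\tr\big[Y(I-\Pb)^{t'-t}C_t\big]\le\frac{\nu^2}k\tr\big[\Pb(I-\Pb)^{t'-t}\big].
\]
Summing over all pairs of times shows that $\bar v=\frac1T\sum_{t=1}^Tv_t$ satisfies
\[
\E\norm{\bar v}_{\Sigma_\omega}^2\le\frac{2\nu^2}{kT}\tr\big[I-(I-\Pb)^T\big].
\]
By \eqref{eq:Psand}, the $j$th eigenvalue $p_j$ of $\Pb$ is at most $\sigma_j^2/\lambda$. Hence
\[
1-(1-p_j)^T\le\min\{1,T\sigma_j^2/\lambda\}\le\frac{2\sigma_j^2}{\sigma_j^2+\lambda/T},
\]
and so $\E\norm{\bar v}^2_{\Sigma_\omega}\le4\nu^2d_{\lambda/T}/N$.

Let $w'$ be the weights of Theorem~\ref{thm:main}(b), and put $w_i=\min\{w_i',\omega_i\}$. Then $\E\dfc(w)\le9\Gamma_\lambda/k$. Given all the blocks, $w$ and $\xb_T'$ are fixed and $\bar v$ has mean zero. Therefore
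\[
\E L_w(\xb_T)=\E L_w(\xb_T')+\E\norm{\bar v}^2_{\Sigma_w}\le\mathcal E_T+4\nu^2d_{\lambda/T}/N .\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $n\le33\delta N\le4N$. Form $n$ groups of $m/(4N)$ rows each. The rows of group $j$ equal $he_j^\top$, where $e_j$ is the $j$th standard basis vector and $h^2=4N\tau/n$. All other rows are zero. Permute the $m$ rows uniformly at random. Let $x^*$ have independent uniform entries in $\{\pm1/\sqrt n\}$, and put $b=Ax^*$. Then $\tr\Sigma=\tau$ and $\norm{x^*}=1$.

We may assume that the algorithm reads exactly $N$ distinct rows. Because of the random permutation, these form a uniform sample without replacement, whatever the query strategy. The expected number of them in group $j$ is $1/4$, so group $j$ is missed with probability at least $3/4$.

If group $j$ is missed, the sign of $x_j^*$ is independent of everything the algorithm has seen. Then $|\hat x_j-x_j^*|\ge1/\sqrt n$ with conditional probability at least $1/2$.

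Let $\beta$ be the fraction of rows whose squared residual is at least $h^2/n$. We have shown that $\E\beta\ge\frac38\cdot\frac n{4N}\ge3\delta$. Fix a system in the support for which $\E\beta\ge3\delta$. Every weight vector satisfies $L_w(\hat x)\ge(h^2/n)(\beta-\dfc(w))$. Hence
\[
\E L_w(\hat x)\ge\frac{2\delta h^2}n=\frac{8\delta N\tau}{n^2}\ge\frac{8\tau}{33^2\,\delta N}\ge\frac\tau{137\,\delta N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nogo}]
Admissibility implies $0\preceq A_S^\top MA_S\preceq2I$, so $\alpha\le2$. Let $p=\alpha/(8k)$ and $h^2=\tr\Sigma$. With probability $1-p$, draw $a$ from $\mu$ and set $b=0$. With probability $p$, take $(a,b)=\pm(hv,h)$ with a uniform sign. Then $L(x^*)\le L(v)\le\sigma_n^2$.

Let $\Pb'$ be the matrix $\Pb$ of the new problem. The new distribution of rows is invariant under the reflection $I-2vv^\top$, and this reflection leaves $A_SA_S^\top$ unchanged. So $\Pb'$ commutes with the reflection, and $v$ is an eigenvector of $\Pb'$. Blocks without added rows give $\Pb'\succeq(1-p)^k\Pb$. The eigenvalue at $v$ is therefore at least $(1-p)^k\alpha\ge\frac34\alpha$.

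Suppose a block contains $J\ge1$ added rows. Then $\norm{b_S}^2=Jh^2$ and $A_S^\top b_S=Jh^2v$, so
\[
v^\top A_S^\top Mb_S=\frac{b_S^\top A_SA_S^\top Mb_S}{\norm{b_S}^2}\le2 .
\]
All other blocks have $b_S=0$. The normal equations $\Pb'x^\infty=\E A_S^\top Mb_S$ now give
\[
v^\top x^\infty\le\frac{2pk}{3\alpha/4}=\frac13 .
\]
The added rows alone contribute
\[
L(x^\infty)\ge\frac49ph^2=\frac{\alpha\tr\Sigma}{18k}=\frac s{18}\sigma_n^2\ge\frac s{18}L(x^*).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Example~\ref{ex}]
Since $n=1$, we have $d_\lambda<1$. Also
\[
\Gamma_\lambda=\log(2-p+ph^2)\le\log(10C)+2k\log\frac1{1-p}\le4pk .
\]
The normal equation is $\Pb x^\infty=\E[A_S^\top b_S/H_S]$, with $0<\Pb\le1$. The quantity inside the expectation is nonnegative, and it equals $1/2$ when the block contains no row with $a=h$. So $x^\infty\ge(1-p)^k/2$.

If $\dfc(w)\le p/2$, the rows with $a=h$ retain total weight at least $p/2$. Hence
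\[
L_w(x^\infty)\ge ph^2(1-p)^{2k}/8=C,
\]
whereas $L(x^*)\le L(0)\le1$.
\end{proof}

\end{document}
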